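# Grounding Advanced Argumentation Problems Almost as Compactly as the Best Rule Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brewka et al. encode the preferred semantics of abstract dialectical frameworks and GRAPPA by answer set programs with long non-ground rules. The grounding of these rules can be exponential, and finding better decompositions was left as future work. We show that the best decomposition can be matched without being known. Given an instance D and a budget m at least its size ‖D‖, we construct in polynomial time a ground disjunctive program of size O(m log² m). It either has no answer set or yields exactly the preferred interpretations. It succeeds whenever some ground normal program of size m can replace the long rules. On some instances a polynomial budget suffices, although every normal program that replaces the long rules in all contexts has size exponential in a power of ‖D‖.

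The construction applies to all definite long rules that are *separated*, which essentially excludes self-joins. Unless the polynomial hierarchy collapses, this condition cannot be dropped and the output cannot be made normal. With randomization and polynomially many solver calls, arbitrary definite long rules can be grounded within a factor, linear in the number of ground atoms, of their smallest disjunctive replacement. The bounds concern the size of ground programs, not solving time.

## 1 Introduction

Abstract dialectical frameworks (ADFs) and GRAPPA let each statement carry its own acceptance condition (Brewka and Woltran 2010, 2014). Skeptical reasoning under their preferred semantics is Π₃ᴾ-complete (Strass and Wallner 2015), one level above ground disjunctive answer set programming (ASP). A *static* encoding, which is the same for all instances, therefore cannot handle it in general unless the hierarchy collapses. Brewka et al. (2020) reach the third level with a *dynamic* encoding. Following Bichler et al. (2016a), they evaluate acceptance conditions in long rules over predicates of bounded arity.

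The additional level is then paid for during grounding. The usual remedy splits a long rule along a tree decomposition (Morak and Woltran 2012; Bichler et al. 2016b), possibly guided by size estimates (Calimeri et al. 2019). The result depends on how the rule happens to be written, and Brewka et al. close by proposing to redesign their rules so that they decompose better whenever this is possible. Body-decoupled grounding (Besin et al. 2022) is an alternative for normal programs, but here the long rules lie inside a disjunctive saturation. As far as we know, no existing method has a guarantee relative to the *best possible* rewriting.

In this paper we give such a guarantee. Our encoding lets the solver guess a rewriting, verify it and use it, all in one call. Correctness of a rewriting looks like a Π₂ᴾ property, which would be too hard to verify in this way. For the rules in question it turns out to be in coNP.

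More specifically, call a ground program a *replacement* for a set of rules if it can be exchanged for them in every program, up to auxiliary atoms. We prove the following.

- For separated definite long rules and a budget m at least their size, we compute a ground disjunctive program of size O(m log² m). It never produces a wrong answer set, and it is a replacement whenever a normal replacement of size m exists (Theorem 1).
- This gives a single-call encoding of the preferred semantics for ADFs and GRAPPA with the same guarantee (Theorem 2). It can be exponentially smaller than every normal replacement (Proposition 4). For each class of instances with normal replacements of polynomial size, a static encoding suffices for skeptical reasoning (Corollary 1).
- For arbitrary definite long rules, a randomized algorithm with access to a solver approximates the smallest *disjunctive* replacement within a factor linear in the number of ground atoms (Theorem 3).

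Several ingredients are classical. Verifying a guessed circuit by self-reduction is the idea of Karp and Lipton (1980). Saturation is due to Eiter and Gottlob (1995), and our second use of it resembles the treatment of recursive aggregates by Alviano et al. (2015). Replacements are a case of the program correspondences of Eiter et al. (2005), who also use disjunctive contexts to tell programs apart. Theorem 3 adapts the learning algorithm of Bshouty et al. (1996); see also Köbler and Watanabe (1998). Bessiere et al. (2009) used monotone lower bounds for matching to limit decompositions of constraints, much as we do in Proposition 4.

## 2 Background

**ADFs.** An ADF D has a finite set S of statements. Each s ∈ S has an acceptance condition φ_s, a formula over its parents par(s) ⊆ S. An interpretation v maps S to {0, 1, u}, and its *completions* arise by changing every u to 0 or 1. We say that v *respects* s if v(s) = u or all completions give φ_s the value v(s). An interpretation is *admissible* if it respects every statement. An admissible interpretation is *preferred* if no other admissible one arises from it by deciding further statements. The set prf(D) of preferred interpretations is never empty.

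**GRAPPA.** Here the condition of s is an arithmetic pattern over the labels of its active incoming links. We only need that this is a Boolean function of par(s), with a circuit computable in polynomial time, and that the semantics are defined as above. For both formalisms, ‖D‖ is the size of D with its conditions written as circuits.

**ASP.** A ground rule has the form

a₁ ∨ … ∨ a_l :- b₁, …, b_j, not b_(j+1), …, not b_k.

It is *normal* if l ≤ 1, and *definite* if l = 1 and it has no negation. The size |P| of a ground program is its number of atom occurrences. The reduct P^M drops every rule containing "not b" with b ∈ M, and removes the remaining negative literals. The answer sets AS(P) are the sets M that are minimal models of P^M. Every atom of an answer set occurs in the head of a rule whose body is true.

We recall the encoding π_prf(D) of Brewka et al. (2020). It guesses an interpretation in atoms asg(s, x). Its long rules π_sat(D) derive sat(s) if some completion satisfies φ_s, and inv(s) if some completion falsifies it. We regard their built-ins and fixed facts as evaluated. Constraints on sat and inv enforce admissibility.

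A second, disjunctive guess asg2 extends the first, and a copy of the long rules derives sat2 and inv2 from it. The atom *saturate* is derived if the two guesses coincide, if asg2(s, 1) and inv2(s) hold, or if asg2(s, 0) and sat2(s) hold. It is required to be true. In turn it derives all sat2 and inv2 atoms, and all asg2(s, x) for which asg(s, u) holds. Brewka et al. prove prf(D) ≅ AS(π_prf(D)), meaning that the asg atoms of the answer sets describe exactly the preferred interpretations.

**Complexity.** Existence of an answer set is NP-complete for ground normal programs and Σ₂ᴾ-complete for ground disjunctive programs (Eiter and Gottlob 1995). Every Σ₂ᴾ property of finite structures is expressed by a fixed disjunctive program (Eiter et al. 1997). Circuits have binary AND and OR gates and NOT gates, and their size counts inputs and gates.

## 3 Encodings for long rules

We describe a long rule by the ground atoms that can fill each of its positions.

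**Definition 1.** A *long rule* consists of non-empty finite sets of ground atoms A₀ (the *head pool*) and A₁, …, A_k (the *body pools*), together with a circuit T. The circuit has one input bit for each element of each pool. Given one atom a_i from each A_i, it decides whether a₀ :- a₁, …, a_k is an *instance* of the rule.

A set R of long rules is *separated* if the body pools of each rule are pairwise disjoint and each head pool is disjoint from all other pools in R.

We write ‖R‖ for the total size of the pools and circuits, B for the union of all pools, and A for the union of the body pools. As a program, R stands for all its instances. A set J ⊆ B is *closed* if it is a model of R.

A definite non-ground rule of bounded predicate arity has such a description of polynomial size, provided each variable occurs in an ordinary atom or is computed from such variables by built-ins in polynomial time. The circuit checks the joins and the built-ins. Any set of long rules can be made separated by giving each pool fresh atoms and adding rules that copy them. This copying does not affect tree decompositions.

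**Definition 2.** Let P be a ground program, and call its atoms outside B *private*. A *context* is a ground disjunctive program C without private atoms. We call P a *replacement* for R if, for every context C, deleting the private atoms from the answer sets of C ∪ P gives exactly AS(C ∪ R). We call P *void* if AS(C ∪ P) is empty for every context C.

**Example 1.** Suppose a definite program H derives from every X ⊆ B the same atoms of B as R does. Then H is a replacement. Indeed, exactly the closed sets extend to models of H, and an answer set contains just the private atoms derived from its atoms in B. Groundings of decomposed rules are of this kind. Definition 2 also admits programs with negation, constraints and recursion that exploit the meaning of the built-ins. ⋄

### 3.1 From replacements to evaluators

A replacement may use negation to behave differently on different inputs. We first show that a single reduct nevertheless has to work for all of them. The argument applies to every ground definite program R over B.

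**Proposition 1.** *If P is a replacement for R, then there is a model M ⊇ B of P such that the closed sets are exactly the sets L ∩ B with L ⊆ M a model of P^M.*

*Proof.* Let 𝒮 be a family of subsets of B. For every J ⊊ B outside 𝒮, let the context C_𝒮 contain the rule with body J whose head is the disjunction of B∖J. This rule excludes only J, so the models of C_𝒮 are the members of 𝒮 and B itself.

Let 𝒩 be the family of sets that are not closed. Then B is an answer set of C_𝒩 ∪ R, so C_𝒩 ∪ P has an answer set M ⊇ B. Put

ℒ = {L ∩ B : L ⊊ M is a model of P^M}.

By minimality of M, all members of ℒ are closed and differ from B. Suppose some closed J ≠ B is missing from ℒ, and let 𝒮 = 𝒩 ∪ {J}. Then M is also an answer set of C_𝒮 ∪ P. But B is not an answer set of C_𝒮 ∪ R, because J is a smaller model. This contradicts Definition 2. Finally, L = M gives B. ∎

For separated R and X ⊆ A, let Q(X) be the set of heads of instances whose bodies lie in X. The least closed superset of X is X ∪ Q(X). For each a ∈ A take a fresh atom ā.

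**Definition 3.** An *evaluator* for a separated R is a definite program with no a ∈ A and no ā in a head, which satisfies the following. For every X ⊆ A, the atoms of head pools that it derives from X ∪ {ā : a ∈ A∖X} are exactly Q(X). We write e(R) for the least size of an evaluator.

**Lemma 1.** *If a separated R has a normal replacement P, then it has an evaluator of size at most |P| that uses no atom ā.*

*Proof.* Take M from Proposition 1, and let H consist of the definite rules of P^M. The least model of H ∪ X lies in M. It therefore satisfies the constraints of P^M, so its part in B is closed. It also lies in the model of P^M that Proposition 1 provides for X ∪ Q(X). Hence its part in B is X ∪ Q(X). Rules with a head in A derive nothing new and can be deleted. ∎

Evaluators also simulate arbitrary circuits. For a circuit N, the program eval(N) has two atoms g⁰ and g¹ for each node g. A gate g = a ∧ b contributes

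g¹ :- a¹, b¹.  g⁰ :- a⁰.  g⁰ :- b⁰.

OR gates are treated dually, and NOT gates exchange the two atoms. For an assignment to the inputs, we call the set of atoms recording the values of all nodes its *run*. A run is a model of eval(N), and every model that contains the input atoms of a run contains the whole run. In particular, a circuit for Q gives an evaluator of proportional size.

### 3.2 Saturation encoding for verified certificates

We now build replacements from two circuits V(c, y) and N(c, J, z), where J ranges over the subsets of B. Call the bit string c *valid* if V(c, y) = 1 for all y. We assume:

(∗) For every valid c and every J ⊆ B, the set J is closed iff N(c, J, z) = 1 for some z.

Thus c describes a system of certificates for closed sets, and V tests that description. We name the output node of a circuit after the circuit.

The module **π_guess** chooses c and z, and records which atoms of B are true. For every bit x of c and z and every p ∈ B, it contains

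x¹ :- not x⁰.  x⁰ :- not x¹.

out(p) :- not p.  in(p) :- not out(p).

The module **π_model** demands a certificate for the true atoms. It consists of eval(N), reading J from the atoms in(p) and out(p), and the constraint ":- N⁰".

The module **π_valid** tests c by saturation. It consists of eval(V) and, for every bit x of y,

x⁰ ∨ x¹.  x⁰ :- ok.  x¹ :- ok.  ok :- V¹.  :- not ok.

The module **π_min** demands certificates from smaller models as well. It contains eval(N′) for a second copy N′ of N, which reads the same c but has new input bits j_p (p ∈ B) and z′. For each new input bit x and each p ∈ B = {p₁, …, p_n}, it also contains

x⁰ ∨ x¹.  x⁰ :- full.  x¹ :- full.

j_p¹ :- p.  p :- j_p¹, in(p).

same(p) :- j_p¹.  same(p) :- out(p).

full :- N′⁰.  full :- j_p¹, out(p).  full :- same(p₁), …, same(p_n).

Let π(V, N) be the union of the four modules. Its size is O(|V| + |N|).

**Proposition 2.** *Assume (∗). If some c is valid, then π(V, N) is a replacement for R. Otherwise it is void.*

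*Proof.* Fix a context C. For a set I of non-private atoms and strings c, z, let M(I, c, z) consist of:

- I and the atoms that record c and z;
- in(p) for p ∈ B ∩ I, and out(p) for p ∈ B∖I;
- ok, full, every same(p), and both atoms of every disjunctively guessed bit;
- all gate atoms derived from these.

Every answer set has this form. The atoms of π_guess are determined by their rules, and ok is forced by a constraint. Each same(p) follows from p or from out(p), so full holds. The gate atoms are determined by induction along the circuits.

The set M = M(I, c, z) is a model of C ∪ π(V, N) iff I is a model of C and N(c, I ∩ B, z) = 1. Assume this. In the reduct, C becomes C^I, the module π_guess becomes a set of facts, and ":- not ok" disappears.

If c is not valid, choose y with V(c, y) = 0. Replacing the atoms of π_valid by the run on (c, y) gives a smaller model of the reduct. So M is not an answer set, which proves the second claim.

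Now let c be valid. Then I ∩ B is closed by (∗). We show that the reduct has a model L ⊊ M iff C^I ∪ R has a model J ⊊ I.

Given L, let J be its non-private part, which is a model of C^I. The set L contains a run of V on c, and hence ok. So it agrees with M on the private atoms of the first three modules. There are two cases.

1. Suppose full ∈ L. Then L contains all private atoms of M, so J ≠ I. The rules "p :- j_p¹, in(p)" give J ∩ B = I ∩ B, which is closed.
2. Suppose full ∉ L. If j_p¹ ∈ L, then out(p) ∉ L, hence in(p) ∈ L and p ∈ J. Conversely, p ∈ J implies j_p¹ ∈ L. Thus L contains a run of N′ on (c, J ∩ B, z′) for some z′. Its output is 1, because full ∉ L, so J ∩ B is closed. Moreover J ∩ B ≠ I ∩ B, since otherwise every same(p) would hold.

In both cases J ⊊ I is a model of C^I ∪ R.

Conversely, let such a J be given. If J ∩ B = I ∩ B, take L = M∖(I∖J). Otherwise choose z′ with N(c, J ∩ B, z′) = 1. Let L consist of J, the private atoms of M from the first three modules, the run of N′ on (c, J ∩ B, z′), and the atoms same(p) with p ∈ J or p ∉ I. No rule derives full, and L ⊊ M is a model of the reduct.

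Hence M is an answer set iff I ∈ AS(C ∪ R). Finally, for every I ∈ AS(C ∪ R) and every valid c, a suitable z exists by (∗). ∎

### 3.3 Encoding for an unknown evaluator

Let R be separated and m ≥ ‖R‖. The string c will describe an evaluator of size at most m.

A *network* has n nodes, where n is a power of two. They are the inputs a and ā for a ∈ A, the two constants, and gates. Each gate is the AND or the OR of two arbitrary nodes, so cycles are allowed. Each atom of a head pool is assigned a fixed gate. A *code* c lists the type and the two arguments of every gate.

On input X, start with all gates false and update them simultaneously until nothing changes. Let E_c(X) be the set of head atoms whose gates end up true. Rule bodies can be written as chains of AND gates, and atoms as chains of OR gates. So for a suitable n = O(m), the function of every evaluator of size at most m is E_c for some c.

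Unrolling the cycles would square the size. We avoid this with stage numbers and the sorting technique of Gurevich and Shelah (1989).

**Lemma 2.** *One can construct in polynomial time a circuit K(c, X, Y, z) of size O(m log² m) such that Y = E_c(X) iff K(c, X, Y, z) = 1 for some z.*

*Proof.* Consider numbers d(g) ∈ {0, …, n, ∞} with the following properties. True inputs and the true constant have number 0, and false ones have ∞. An AND gate has one plus the maximum of its arguments' numbers, and an OR gate has one plus their minimum.

The rounds in which the nodes become true are such numbers. Conversely, for any such numbers, exactly the nodes with finite d(g) become true. One inclusion follows by induction on d(g), and the other by induction on the rounds.

Let z contain every d(g) and, for each gate, claimed numbers for its two arguments. The equations and the set Y are then checked with O(n log n) gates.

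It remains to compare the claims with the actual numbers. Form one record (node, number) for each node and each claim, and pad to 4n records by repetition. Pass the records through a permutation network whose switch settings are part of z. Such a network realizes every permutation with O(n log n) switches (Beneš 1965). Check that the output is sorted by node, and that adjacent records of the same node agree. Records have O(log n) bits, which gives the bound. ∎

The inclusion E_c(X) ⊆ Q(X) asserts that certain instances exist. Separation lets us express it without an existential quantifier.

**Lemma 3.** *We have E_c = Q iff the following hold for every rule of R, every tuple (h, a₁, …, a_k) from its pools, and every X ⊆ A.*

1. *If the tuple is an instance and a₁, …, a_k ∈ X, then h ∈ E_c(X).*
2. *If X misses a body pool of the rule, then h ∉ E_c(X). The same holds if X ∩ (A₁ ∪ … ∪ A_k) = {a₁, …, a_k} and the tuple is not an instance.*
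3. *If h ∈ E_c(X) and X contains distinct atoms a, a′ from one body pool of the rule, then h ∈ E_c(X∖{a}) or h ∈ E_c(X∖{a′}).*

*Proof.* The function Q satisfies 1 by definition. Since R is separated, only the given rule derives h, and each of its instances contains exactly one atom of each of its body pools. This gives 2 and 3.

Conversely, 1 gives Q(X) ⊆ E_c(X). Let h ∈ E_c(X). Applying 3 repeatedly yields X′ ⊆ X with h ∈ E_c(X′) and at most one atom in each body pool of the rule for h. By 2, it has exactly one in each, and these atoms form an instance with head h. So h ∈ Q(X). ∎

**Theorem 1.** *Given a separated set R of long rules and m ≥ ‖R‖, one can compute in time polynomial in m a ground disjunctive program U(R, m) of size O(m log² m) with the following properties.*

1. *U(R, m) is a replacement for R or is void.*
2. *It is a replacement if e(R) ≤ m. In particular, it is one if R has a normal replacement of size at most m.*

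*Proof.* Let y consist of three triples (X_i, Y_i, z_i), for i = 0, 1, 2, and one tuple for each rule. Let V(c, y) = 0 iff K accepts all three triples with the code c, and these data exhibit a violation of a condition of Lemma 3. Here X₀ plays the role of X, and Y_i that of E_c(X_i). For condition 3, the sets X₁ and X₂ must be X₀∖{a} and X₀∖{a′}.

This takes three copies of K, one copy of each rule's circuit, and O(‖R‖) further gates. By Lemmas 2 and 3, c is valid iff E_c = Q.

Let N(c, J, (Y, z)) = 1 iff K(c, J ∩ A, Y, z) = 1 and Y ⊆ J. For valid c, this is satisfiable iff Q(J ∩ A) ⊆ J, that is, iff J is closed. So (∗) holds, and we put U(R, m) = π(V, N).

Proposition 2 gives the first property. If e(R) ≤ m, then some code is valid. Lemma 1 gives the last sentence. ∎

## 4 ADF and GRAPPA encodings

### 4.1 Encoding for the preferred semantics

We make two small changes to π_prf(D). First, we introduce atoms can(t, b), meaning that a completion may give t the value b ∈ {0, 1}:

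can(t, b) :- asg(t, b).  can(t, b) :- asg(t, u).

Let R_D contain two long rules for each statement s, with heads sat(s) and inv(s). Their body pools are {can(t, 0), can(t, 1)} for t ∈ par(s), and their circuits test φ_s and ¬φ_s, respectively. The set R_D is separated and has size O(‖D‖). We write e(D) for e(R_D). We use R_D in place of π_sat(D), and a disjoint copy R′_D for the second guess.

Second, we compare the two guesses through rules "eq(s) :- asg(s, x), asg2(s, x)" and one rule that derives *saturate* from all eq(s).

By Example 1, both changes preserve the answer sets up to the new atoms. Apart from R_D ∪ R′_D, the resulting program has a grounding of size O(‖D‖).

**Theorem 2.** *Given an ADF or GRAPPA instance D and m ≥ ‖D‖, one can compute in time polynomial in m a ground disjunctive program π\*(D, m) of size O(m log² m). Either it has no answer set, or prf(D) ≅ AS(π\*(D, m)). The latter holds if e(D) ≤ m, and in particular if π_sat(D) has a normal replacement of size at most m.*

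*Proof.* Apply Theorem 1 to R_D ∪ R′_D, with a sufficiently large constant multiple of m as the budget. Use the rest of the modified encoding as the context.

For the last claim, the proof of Lemma 1 turns a normal replacement for π_sat(D) into a definite program that derives the correct sat and inv atoms from every set of asg atoms. Leave all asg(t, u) false, and read asg(t, b) as can(t, b). This gives an evaluator for R_D. ∎

Since prf(D) is never empty, a budget that is too small is noticed. Doubling it from ‖D‖ succeeds after at most O(log(‖D‖ + e(D))) calls, with a final budget of at most 2·max(‖D‖, e(D)).

**Example 2.** An ADF is *bipolar* if each condition is monotone or antitone in each parent. Then sat(s) and inv(s) are decided by evaluating φ_s at its most and its least favourable completion, so e(D) = O(‖D‖). Every bipolar ADF thus has an encoding of ground size O(‖D‖ log² ‖D‖), whatever the treewidth of its rules. The polarities of the links need not be supplied. ⋄

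A designer of encodings might not need a replacement that works in all contexts. We next show that giving this up gains nothing against Theorem 2.

Let φ be a formula over a set Z of statements, and let s ∉ Z. (For a statement that is its own parent, rename that occurrence.) Consider a ground normal program P whose non-private atoms are sat2(s), inv2(s) and, in bodies only, the atoms asg2(t, x) with t ∈ Z. Call P a *module* for φ if using it in place of the long rules for sat2(s) and inv2(s) keeps π_prf(D) correct for every ADF D with φ_s = φ.

**Proposition 3.** *If P is a module for φ, then the two long rules of R_D for a statement with condition φ have an evaluator of size O(|P| + |Z| + 1).*

*Proof.* The claim is clear for constant φ, so let φ be non-constant. Consider pairs (v, b), where v is an interpretation of Z and b ∈ {0, 1}. Call a pair *wrong* if some completion of v gives φ the value 1 − b. The two pairs in which v decides nothing are wrong.

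For a set 𝒯 = {(v_j, b_j)} that contains all wrong pairs, define an ADF D_𝒯. It has the statements of Z, the statement s with condition φ, and new statements y and z_j. Let ψ say that exactly one z_j is true and that, for this j, the statement s has value b_j and every t decided by v_j has value v_j(t). The remaining conditions are

- ¬y ∨ ψ for y;
- z_j ↔ y for z_j;
- t ↔ (y ∧ ⋁{z_j : v_j(t) ≠ u}) for t ∈ Z.

Suppose w respects every statement except possibly s. Then w(y) ≠ 0. If w(y) = u, the completions with y = 0 show that all z_j and all t ∈ Z are undecided. If w(y) = 1, then ψ holds in all completions. Hence all z_j are decided, exactly one is true, and w agrees with the decided values of that pair. The other t ∈ Z then have condition ¬t and are undecided. So (w restricted to Z, w(s)) lies in 𝒯. Conversely, every member of 𝒯 arises from such a w.

Now consider answer sets of the modified encoding of D_𝒯 whose first guess decides nothing. They are saturated, so they contain all non-private atoms of P. Their private part W, together with these atoms, must be an answer set of P extended by these atoms as facts. This requirement on W does not depend on 𝒯.

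Let H_W consist of the definite rules in the corresponding reduct of P. Say that H_W *refutes* (v, 1) if it derives inv2(s) from the asg2 atoms of v, and that it refutes (v, 0) if it derives sat2(s). The saturated set is a minimal model of the reduct iff every second guess derives *saturate*. By the description of w above, this holds iff H_W refutes every pair in 𝒯.

Let 𝒯 consist of exactly the wrong pairs. Then the interpretation that decides nothing is the only admissible one. So some H_W refutes all wrong pairs. Suppose it refuted a further pair, and add that pair to 𝒯. The same W would still yield an answer set, although a larger admissible interpretation now exists. Thus H_W refutes exactly the wrong pairs.

To obtain an evaluator, compute the asg2 atoms from the can atoms and their complements, and apply H_W. Release its outputs only if X meets every body pool of the rule. This adds size O(|Z| + 1). ∎

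So, up to a constant factor, e(D) is at most ‖D‖ plus the total size of any choice of modules for the statements of an ADF D. This has a consequence for the comparison of static and dynamic encodings.

**Corollary 1.** *Let 𝒞 be a class of ADFs or GRAPPA instances on which e(D) is bounded by a polynomial in ‖D‖. Then some Π₂ᴾ problem agrees on 𝒞 with skeptical preferred reasoning. Consequently, one static encoding decides this task on 𝒞, with instances given as ordered sets of facts.*

*Proof.* Take m to be the larger of ‖D‖ and the polynomial bound. A statement s fails to be skeptically accepted iff π\*(D, m) has an answer set without asg(s, 1). This is a Σ₂ᴾ property of (D, s), so a fixed program expresses it. ∎

The corollary applies whenever normal replacements or modules of polynomial size exist. They need not be computable, and membership in 𝒞 need not be decidable.

### 4.2 An exponential gap to rule decomposition

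Evaluators may use the atoms ā, whereas Lemma 1 shows that normal replacements compute monotonically. Cavalar et al. (2025) proved that monotone circuits for perfect matching in bipartite graphs with n + n vertices have size at least 2^(n^(1/3−o(1))).

**Proposition 4.** *There are ADFs D_n for which ‖D_n‖ and e(D_n) are polynomial in n, while every normal replacement for π_sat(D_n) has size at least 2^(n^(1/3−o(1))).*

*Proof.* Take statements x_ij for 1 ≤ i, j ≤ n, each with condition x_ij. Add a statement s whose condition says that (x_ij) is a permutation matrix. This formula has size O(n³).

Deciding sat(s) is a perfect matching problem with forced and forbidden edges. The atom inv(s) holds iff every body pool is met and the can atoms do not describe a single permutation matrix. This is because changing one entry of such a matrix destroys it. Both tests take polynomial time and therefore have circuits of polynomial size. The rules of the x_ij are trivial.

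A normal replacement of size g gives, as in the proof of Theorem 2, an evaluator of size at most g without atoms ā. Make all can(x_ij, 0) true. The evaluator now derives sat(s) iff the edges ij with can(x_ij, 1) contain a perfect matching. Unrolling its at most g rounds gives a monotone circuit of size O(g² + n²). ∎

The same holds for GRAPPA with a single linear equation as the pattern of s. Give the link from x_ij its own label, with coefficient (n+1)^(i−1) + (n+1)^(n+j−1). Require the sum to be the number with 2n digits 1 in base n + 1.

## 5 Limits & several solver calls

We first show that two features of Theorem 1 are necessary.

**Proposition 5.** *Consider a translation that runs in time polynomial in m ≥ ‖R‖ and always returns a replacement or a void program. Suppose it returns a replacement whenever R has a normal replacement of size at most m.*

1. *If it works for all long rules, separated or not, then Σ₂ᴾ = Π₂ᴾ.*
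2. *If it works for separated rules and returns normal programs, then NP = coNP.*

*Proof.* For 1, let Ψ = ∀x₁…x_n ∃y₁…y_l ψ. Let R be the long rule whose instances are

h :- p₁(x₁), …, p_n(x_n), q(y₁), …, q(y_l), q(0), q(1)

for the Boolean assignments that satisfy ψ. Let C contain the facts q(0) and q(1), the rules "p_i(0) ∨ p_i(1)" and "p_i(b) :- h" for all i and b, and ":- not h". Then C ∪ R has an answer set iff Ψ is true.

If Ψ is true, the rule fires exactly when q(0), q(1) and at least one p_i(b) for each i hold. So it has a definite replacement of size O(n). With a polynomial budget, C together with the translation therefore has an answer set iff Ψ is true. Hence Π₂ᴾ ⊆ Σ₂ᴾ.

For 2, take the instances h :- p₁(x₁), …, p_n(x_n) for the assignments that satisfy a formula ψ(x). If ψ is unsatisfiable, the empty program is a replacement. Let C contain all facts p_i(b) and ":- h". Then C together with the translation is a normal program, and it has an answer set iff ψ is unsatisfiable. ∎

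If several calls are allowed, we can drop separation and also compete with disjunctive replacements. Let g(R) be the least size of any replacement for R. Let cnf(R) be the least number of literal occurrences in a CNF, with auxiliary variables allowed, whose models restricted to B are exactly the closed sets. The two measures essentially agree, so grounding long rules for a disjunctive solver costs the same as encoding them for a SAT solver.

**Proposition 6.** *For every set R of long rules, cnf(R) ≤ g(R) = O(cnf(R) + |B|).*

*Proof.* For the inequality, take M from Proposition 1, read P^M as a CNF, and set the atoms outside M to false. For the upper bound, apply Proposition 2 with empty c, with V constantly 1, and with the CNF as N. ∎

**Theorem 3.** *There is a randomized algorithm that, given any set R of long rules, returns a replacement of size O(|B|·(g(R) + 1)). It uses an oracle that decides whether a ground disjunctive program has an answer set. Its output is always correct, and its expected running time is polynomial in ‖R‖ + g(R).*

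*Proof.* The oracle answers all Σ₂ᴾ questions. We try m = 1, 2, 4, … in turn. A *hypothesis* is a CNF of size at most m, coded by O(m log(m + |B|)) bits. It *accepts* J ⊆ B if J extends to one of its models.

We keep a list of subsets of B, each marked as closed or not closed. A hypothesis *survives* if it agrees with the list. Survival is decidable in polynomial time with an NP oracle. Members of a non-empty set of strings with a polynomial-time membership test can be sampled uniformly in expected polynomial time with an NP oracle, by an argument that relativizes (Bellare et al. 2000). So our oracle lets us sample survivors uniformly. If none is left, we double m.

In each round, sample t = 8|B| + 9 survivors. Ask whether there is a J on which their majority vote is wrong. Acceptance by the majority is in NP and closedness is in coNP, so this is a Σ₂ᴾ question. If such a J exists, find it by prefix search and add it to the list with its correct mark.

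If none exists, let N evaluate the t hypotheses on disjoint auxiliary variables and test that a majority of them are satisfied. This circuit has size O(tm) and is satisfiable exactly for closed J. Proposition 2 turns it into a replacement, which we return.

It remains to bound the number of rounds. If at least three quarters of the survivors are right on J, then by Hoeffding's inequality the majority errs on J with probability at most exp(−t/8). There are 2^|B| sets J, so with probability at least 1/2 it errs on no such set. In that case the round either ends the algorithm or eliminates at least a quarter of the survivors. Each m therefore takes O(m log(m + |B|)) rounds in expectation.

Once m ≥ cnf(R), a correct hypothesis always survives. So the algorithm stops with m ≤ 2(g(R) + 1), by Proposition 6. ∎

## 6 Discussion

For the preferred semantics of ADFs and GRAPPA, no rewriting of the long rules into a normal program improves on the ground size of Theorem 2 by more than a polylogarithmic factor, once the size of the instance is counted. Moreover, whenever such a rewriting keeps the dynamic encoding polynomial on a class of instances, a static encoding handles skeptical reasoning on that class.

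We have not implemented the encoding, and we make no claim about solving time. The solver has to search for an evaluator, and one interpretation can correspond to many answer sets. The search depends only on the long rules, however. A valid code can be found once from U(R, m) alone, and then fixed for every program that contains these rules.

We leave open whether a single call can also match the best *disjunctive* replacement of separated rules. If NP ⊆ coNP/poly, then Proposition 6 gives all long rules replacements of polynomial size. A positive answer would then put skeptical preferred reasoning into Π₂ᴾ, collapsing the polynomial hierarchy to its second level. This would strengthen the collapse theorems of Yap (1983) and Cai et al. (2005).
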